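\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yn}{Y^{(n)}}
\newcommand{\Mobs}{M_{\mathrm{obs}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of posterior contraction\\ in a sparse non-linear mixed-effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naveau, Delattre and Sansonnet obtained posterior contraction rates for a high-dimensional non-linear mixed-effects model, with a spike-and-slab prior on the regression vector and an inverse-Wishart prior on the covariance of the random effects. Their proof uses Kullback--Leibler neighbourhoods, local tests, a sieve and entropy bounds. We give an elementary proof that uses none of these. First, the marginal likelihood is bounded from below both at the true parameter and at the parameter being integrated, and H\"older's inequality combines the two bounds. Next, an integration against the prior gives one exponential moment inequality, which controls the support size and the R\'enyi divergence together. Finally, a deterministic computation yields the rates for the covariance matrix, the prediction term and the regression vector. The rates are the original ones, no assumption is added, and the error probabilities are explicit.
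\end{abstract}

\section{Introduction}

The frequentist behaviour of spike-and-slab posteriors is well understood in linear regression with known variance, where \citet{castillo2015} obtain contraction rates by direct computation. When the covariance is unknown, the usual route is the general theory of \citet{ghosal2000} and \citet{ghosal2007}, which requires exponentially powerful tests. \citet{ning2020} and \citet{jeong2021} build such tests for the average R\'enyi divergence, and \citet{jeong2025} builds them for the Euclidean distance when only a scalar variance is unknown.

\citet{naveau2024} extended this approach to mixed-effects models with a non-linear mean. They bound the size of the selected support and prove contraction in R\'enyi divergence, from which they deduce rates for the parameters. To our knowledge, theirs is the only available proof. It begins with the study of a Kullback--Leibler neighbourhood of the truth, which gives the bound on the support. It then constructs local tests through second moments of likelihood ratios, chooses a sieve, estimates its entropy and the prior mass of its complement, and combines the tests. Two results on the eigenvalues of Wishart matrices are imported along the way.

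Several ways of lightening the general theory are known. If the likelihood is raised to a power smaller than one, prior mass near the truth suffices \citep{walker2001,zhang2006,bhattacharya2019}, but the posterior is then a different one. For the ordinary posterior, sieves can be replaced by a bound on $\sum_j\Pi(B_j)^u$, where $\Pi$ is the prior, $0<u<1$ and $(B_j)$ is a fine cover of the model \citep{walker2004,walker2007,xing2008}. The result closest to our argument is Proposition~1 of \citet{jiang2014}. It bounds the expected posterior mass of a set by affinities and powers of prior masses over a convex cover, and its proof uses one test for each piece. Remark~9 of the same paper relates such sums to the integral of a power of the prior density. A test-free argument for other losses is given by \citet{hoffmann2015}.

The present paper proves the four theorems of \citet{naveau2024}, for the ordinary posterior, without tests or covers. Write $p_\theta$ for the density of the data under a parameter $\theta$, $p_0$ for the true density and $\bar p=\int p_\theta\,d\Pi(\theta)$. The expected posterior has density
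\[
\theta\longmapsto\int\frac{p_0(y)\,p_\theta(y)}{\bar p(y)}\,dy
\]
with respect to the prior, and this expression is symmetric in $\theta$ and the true parameter $\theta_0$. Since \citet{schwartz1965}, one bounds $\bar p$ from below by keeping only a neighbourhood of $\theta_0$, of prior mass $w(\theta_0)$. The symmetry suggests doing the same at $\theta$. A weighted geometric mean of the two bounds replaces $p_0p_\theta/\bar p$ by $p_0^\alpha p_\theta^{1-\alpha}$, so that the fractional power appears with no change to the posterior. The price is the integral $\int w^{-\alpha}d\Pi$, a continuous counterpart of the sums above. For the prior at hand, it is bounded by a geometric series times an inverse-Wishart normalizing constant.

No result on posterior contraction is used. Apart from elementary inequalities, we need only the moment generating function of the chi-squared distribution, the Hellinger affinity of two Gaussian distributions, and the integrability of the inverse-Wishart density.

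Section~\ref{sec_model} recalls the model, the prior and the assumptions. The results are stated in Section~\ref{sec_results} and discussed in Section~\ref{sec_conclusion}. Section~\ref{sec_proofs} derives them from three short lemmas, which are proved in Appendix~\ref{appA}. Assumptions and theorems are numbered as in the revised version of \citet{naveau2024}.

\paragraph{Notation}
The support of a vector $\beta$ is $S_\beta$, and $s_\beta$ is its size. For a matrix $A$, we write $\|A\|_{sp}$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|A\|_*$ for the largest Euclidean norm of a column, and $|A|$ for the determinant. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. The symbol $\lesssim$ denotes an inequality that holds up to a constant factor for $n$ large enough. Constants, and the threshold implied by ``$n$ large enough'', depend only on the fixed quantities of Section~\ref{sec_model} and of Assumption~\ref{A9}. In particular, they never depend on $\theta$ or $\theta_0$.

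\section{Model description}\label{sec_model}

\subsection{Non-linear marginal mixed-effects model}

Individual $i\in\{1,\dots,n\}$ is observed at times $t_{i1},\dots,t_{im_i}$, where $1\le m_i\le\Mobs$, and
\begin{equation}\label{model}
Y_i=f_i(X_i\beta)+Z_i\xi_i+\varepsilon_i,\qquad \xi_i\sim\mathcal N_r(0,\Gamma),\qquad\varepsilon_i\sim\mathcal N_{m_i}(0,\sigma^2I_{m_i}),
\end{equation}
with all the $\xi_i$ and $\varepsilon_i$ independent. Here $f_i(x)=(f(x,t_{ij}))_{1\le j\le m_i}$ for a known function $f:\R^q\times\R\to\R$. The matrices $X_i\in\R^{q\times qp}$ and $Z_i\in\R^{m_i\times r}$ and the variance $\sigma^2>0$ are also known. The quantities $q,r,\sigma^2,\Mobs$ are fixed, and the setting is high-dimensional: $p\ge n$. The parameter is $\theta=(\beta,\Gamma)\in\mathcal B\times\mathcal H$, where $\mathcal B=\R^{qp}$ and $\mathcal H$ is the cone of positive definite $r\times r$ matrices.

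Let $N=\sum_im_i$. We stack the $Y_i$, the $f_i(X_i\beta)$ and the $X_i$ into $\Yn\in\R^N$, $F_\beta\in\R^N$ and $X\in\R^{nq\times qp}$. Let $\Delta_\Gamma$ be block diagonal with blocks $Z_i\Gamma Z_i^\top+\sigma^2I_{m_i}$. Then \eqref{model} reads
\[
\Yn\sim\mathcal N_N(F_\beta,\Delta_\Gamma).
\]
We denote this density by $p_\theta=\prod_ip_{\theta,i}$.

\subsection{Prior specification}

Under the prior $\Pi$, the parameters $\beta$ and $\Gamma$ are independent. To draw $\beta$, one draws a size $s$ from a distribution $\pi_p$ on $\{0,\dots,qp\}$, then a support uniformly among the $\binom{qp}{s}$ possible ones, and then independent coordinates on this support with density $x\mapsto(\lambda/2)e^{-\lambda|x|}$.

The matrix $\Gamma$ is inverse-Wishart with a fixed scale matrix $\Sigma\in\mathcal H$ and a fixed number $d>r-1$ of degrees of freedom. It is convenient to write its density as
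\begin{equation}\label{IW}
\pi(\Gamma)\propto h(\Gamma)\,|\Gamma|^{-(r+1)/2},\qquad h(\Gamma)=|\Gamma|^{-d/2}\exp\bigl(-\tfrac12\Tr(\Sigma\Gamma^{-1})\bigr).
\end{equation}

\subsection{Assumptions}

The data are generated under $\theta_0=(\beta_0,\Gamma_0)$. We write $p_0$ and $\E_0$ for the corresponding density and expectation, and we set
\[
s_0=s_{\beta_0},\qquad\epsilon_n=\sqrt{s_0\log(p)/n}.
\]
The following conditions are those of \citet{naveau2024}.

\subsubsection{Assumptions on the non-linear model structure}

\begin{assumption}\label{A1}
For a constant $K$, we have $|f(x,t)-f(x',t)|\le K\|x-x'\|_2$ for all $x,x',t$.
\end{assumption}

\begin{assumption}\label{A2}
The vector $\beta_0$ ranges over a set $\mathcal B_0\subset\mathcal B\setminus\{0\}$ on which, uniformly, $\|\beta_0\|_\infty\lesssim\lambda^{-1}\log(p)$ and $s_0\log(p)=o(n)$.
\end{assumption}

\begin{assumption}\label{A3}
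The matrix $\Gamma_0$ ranges over a set $\mathcal H_0\subset\mathcal H$ on which all eigenvalues lie between two positive constants.
\end{assumption}

\subsubsection{Assumptions on the prior distributions}

\begin{assumption}\label{A4}
There are constants $A_1,\dots,A_4>0$ such that, whenever $1\le s\le qp$,
\[
A_1p^{-A_3}\pi_p(s-1)\le\pi_p(s)\le A_2p^{-A_4}\pi_p(s-1).
\]
\end{assumption}

\begin{assumption}\label{A5}
With $K'=K\sqrt{\Mobs}$, there are constants $L_1,L_2,L_3>0$ such that
\[
\frac{K'\|X\|_*}{L_1p^{L_2}}\le\lambda\le\frac{L_3K'\|X\|_*}{\sqrt n}.
\]
\end{assumption}

\subsubsection{Assumptions about the experimental design}

\begin{assumption}\label{A6}
We have $\#\{i:m_i\ge r\}\gtrsim n$.
\end{assumption}

\begin{assumption}\label{A7}
For a constant $\underline{\rho_Z}>0$, we have $\underline{\rho_Z}^2I_r\preceq Z_i^\top Z_i$ whenever $m_i\ge r$.
\end{assumption}

\begin{assumption}\label{A8}
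For a constant $\overline{\rho_Z}$, we have $\|Z_i\|_{sp}\le\overline{\rho_Z}$ for all $i$.
\end{assumption}

\section{Posterior contraction results}\label{sec_results}

The proposition and the four theorems of this section hold for $n$ large enough, simultaneously for all $\beta_0\in\mathcal B_0$ and $\Gamma_0\in\mathcal H_0$. Each theorem bounds an expected posterior probability by $p^{-s_0}\le1/n$. Its supremum over $\mathcal B_0\times\mathcal H_0$ therefore tends to zero, which is the conclusion of \citet{naveau2024}.

\begin{definition}
The average R\'enyi divergence of order $1/2$ is
\[
R_n(p_\theta,p_0)=-\frac1n\sum_{i=1}^n\log\int\sqrt{p_{\theta,i}\,p_{0,i}}=-\frac1n\log\int\sqrt{p_\theta\,p_0}\ \ge0.
\]
\end{definition}

All the results are consequences of the following inequality.

\begin{proposition}[Exponential moment]\label{Prop}
Under Assumptions~\ref{A1}--\ref{A5}, there are constants $\alpha,C_0>0$ such that
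\begin{equation}\label{moment}
\E_0\int\exp\Bigl\{\alpha\bigl(nR_n(p_\theta,p_0)+s_\beta\log(p)\bigr)\Bigr\}\,d\Pi(\theta\mid\Yn)\le p^{C_0s_0}.
\end{equation}
\end{proposition}

From now on, $C_1=(C_0+1)/\alpha$.

\subsection{Support size control}

The second term in the exponent of \eqref{moment} prevents the posterior from selecting supports much larger than the true one.

\begin{theorem}[Effective dimension]\label{Th1}
Under Assumptions~\ref{A1}--\ref{A5},
\[
\E_0\,\Pi\bigl(s_\beta>C_1s_0\mid\Yn\bigr)\le p^{-s_0}.
\]
\end{theorem}

\subsection{Posterior contraction rates}

The first term in the exponent gives the central contraction result.

\begin{theorem}[Contraction rate, R\'enyi]\label{Th2}
Under Assumptions~\ref{A1}--\ref{A5},
\[
\E_0\,\Pi\bigl(R_n(p_\theta,p_0)>C_1\epsilon_n^2\mid\Yn\bigr)\le p^{-s_0}.
\]
\end{theorem}

Both theorems are proved in Section~\ref{proof12}. Their original versions also require Assumptions~\ref{A6}--\ref{A8}. Here these assumptions, like the condition $s_0\log(p)=o(n)$, serve only to pass from $R_n$ to the losses
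\[
d_n^2(\Gamma,\Gamma_0)=\frac1n\sum_{i=1}^n\|Z_i(\Gamma-\Gamma_0)Z_i^\top\|_F^2,\qquad
\mathcal P_n^2(\beta,\beta_0)=\frac1n\sum_{i=1}^n\|f_i(X_i\beta)-f_i(X_i\beta_0)\|_2^2.
\]

\begin{theorem}[Recovery]\label{Th3}
Under Assumptions~\ref{A1}--\ref{A8}, there is a constant $C_2>0$ such that
\[
\E_0\,\Pi\Bigl(\max\bigl\{d_n(\Gamma,\Gamma_0),\ \|\Gamma-\Gamma_0\|_F,\ \mathcal P_n(\beta,\beta_0)\bigr\}>C_2\epsilon_n\Bigm|\Yn\Bigr)\le p^{-s_0}.
\]
\end{theorem}

The proof is in Section~\ref{proof3}. To recover $\beta$ itself, \citet{naveau2024} add a stability condition and use the compatibility numbers of \citet{castillo2015}.

\begin{assumption}\label{A9}
There are constants $\eta,L,\delta_0>0$ such that, for $n$ large enough and for all $\delta\in(0,\delta_0]$, $\beta_0\in\mathcal B_0$ and $\beta\in\mathcal B$,
\begin{equation}\label{stab}
\mathcal P_n^2(\beta,\beta_0)\le\delta\quad\Longrightarrow\quad\frac1n\|X(\beta-\beta_0)\|_2^2\le L\delta^\eta.
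\end{equation}
\end{assumption}

This is the form in which the original proof uses the condition; see Section~\ref{sec_example}.

\begin{definition}
For $s\ge1$, the compatibility numbers are
\[
\phi_1(s)=\inf_{1\le s_\beta\le s}\frac{\sqrt{s_\beta}\,\|X\beta\|_2}{\|X\|_*\|\beta\|_1},\qquad
\phi_2(s)=\inf_{1\le s_\beta\le s}\frac{\|X\beta\|_2}{\|X\|_*\|\beta\|_2}.
\]
\end{definition}

\begin{theorem}[Posterior contraction rate for $\beta$]\label{Th4}
Let $u_n=\sqrt n\,\epsilon_n^\eta=n^{(1-\eta)/2}(s_0\log(p))^{\eta/2}$. Under Assumptions~\ref{A1}--\ref{A9}, there is a constant $C_3>0$ such that each of the following events has expected posterior probability at most $p^{-s_0}$:
\begin{gather*}
\|X(\beta-\beta_0)\|_2>C_3u_n,\\
\|\beta-\beta_0\|_2>\frac{C_3u_n}{\|X\|_*\,\phi_2((C_1+1)s_0)},\qquad
\|\beta-\beta_0\|_1>\frac{C_3\sqrt{s_0}\,u_n}{\|X\|_*\,\phi_1((C_1+1)s_0)}.
\end{gather*}
\end{theorem}

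The proof is in Section~\ref{proof4}. A threshold with a vanishing denominator is read as $+\infty$.

\subsection{An example concerning the stability condition}\label{sec_example}

In the wording of \citet{naveau2024}, the index from which \eqref{stab} holds may depend on $\delta$, whereas their proof applies \eqref{stab} with $\delta$ of order $\epsilon_n^2\to0$. We have followed the proof, because Theorem~\ref{Th4} is false under the weaker reading.

To see this, take $q=r=m_i=1$, $Z_i=1$, $p=n^2$, $\lambda=1$, a matrix $X$ with entries $\pm1$, and any $\pi_p$ satisfying Assumption~\ref{A4}. Let $t_{i1}=n^{-1/4}$ and $f(x,t)=\operatorname{sign}(x)\max(|x|-|t|,0)$. Assumptions~\ref{A1}--\ref{A8} hold with $\mathcal H_0=\{1\}$ and $\mathcal B_0=\{\beta_0^+,\beta_0^-\}$, where $\beta_0^\pm=(\pm n^{-1/4},0,\dots,0)^\top$. Since $|f(x,t)-x|\le|t|$,
\[
n^{-1/2}\|X(\beta-\beta_0)\|_2\le\mathcal P_n(\beta,\beta_0)+2n^{-1/4},
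\]
so \eqref{stab} holds with $\eta=1$ and $L=4$ as soon as $n\ge16/\delta^2$. However, $\beta_0^+$ and $\beta_0^-$ give the data the same distribution, and $\|X(\beta_0^+-\beta_0^-)\|_2=2n^{1/4}$. The posterior cannot contract around both at the rate $u_n=\sqrt{2\log(n)}$.

\section{Conclusion}\label{sec_conclusion}

The contraction theorems for model \eqref{model} reduce to a single prior mass estimate, provided that it is made at every parameter value. At the truth, this estimate determines the rate. Elsewhere, only a small negative power of it has to be integrable, and this replaces the sieve, the entropy bound and the tests. Because the power can be taken as small as needed, every $A_4>0$ and every $d>r-1$ are covered. The non-linearity of $f$ enters Proposition~\ref{Prop} through one Lipschitz inequality, and the upper bound on $\lambda$ is never used.

The argument does not sharpen the rates. In particular, it leaves open the question, raised by \citet{naveau2024}, of the exact rate for $\Gamma$.

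\section{Proofs of main theorems}\label{sec_proofs}

The marginal density $\bar p=\int p_\theta\,d\Pi(\theta)$ is positive, and it is finite because $\sigma^2I_N\preceq\Delta_\Gamma$. By the Bayes formula, the posterior has density $(p_\theta/\bar p)(\Yn)$ with respect to $\Pi$. To every $\theta=(\beta,\Gamma)$ we attach the set
\[
U(\theta)=\Bigl\{(\beta',\Gamma'):\ \|F_{\beta'}-F_\beta\|_2\le\sigma/\sqrt N,\quad\Gamma\preceq\Gamma'\preceq(1+1/N)\Gamma\Bigr\}
\]
and its prior mass $w(\theta)=\Pi(U(\theta))$. The condition on $\Gamma'$ is multiplicative, which is why very small and very large covariance matrices will need no separate treatment.

\subsection{Proof of Proposition~\ref{Prop} and Theorems~\ref{Th1} and~\ref{Th2}}\label{proof12}

Two lemmas are needed. The first concerns the likelihood and is valid for any prior. The second concerns the prior, and shows in particular that $w>0$. They are proved in Appendices~\ref{app1} and~\ref{app2}.

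\begin{lemma}\label{Lem1}
Let $0<\alpha\le1/2$. There is a constant $M_\alpha$, depending only on $\alpha$, such that for all $\theta$ and $\theta_0$ with $w(\theta)w(\theta_0)>0$,
\[
\E_0\Bigl[\frac{p_\theta}{\bar p}(\Yn)\Bigr]\le\frac{M_\alpha}{w(\theta_0)\,w(\theta)^\alpha}\,e^{-\alpha nR_n(p_\theta,p_0)}.
\]
\end{lemma}

\begin{lemma}\label{Lem2}
Under Assumptions~\ref{A1}, \ref{A4} and~\ref{A5}, there is a constant $c>0$ such that, for $n$ large enough and all $\theta\in\mathcal B\times\mathcal H$,
\[
w(\theta)\ge p^{-c(s_\beta+1)}\,e^{-\lambda\|\beta\|_1}\,h(\Gamma).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Prop}]
Fix $\alpha\in(0,1/2]$ so small that
\[
\alpha(c+1)<A_4\qquad\text{and}\qquad(1-\alpha)d>r-1.
\]
By Tonelli's theorem and Lemma~\ref{Lem1}, the left side of \eqref{moment} is at most
\begin{equation}\label{reduction}
\frac{M_\alpha}{w(\theta_0)}\int p^{\alpha s_\beta}\,w(\theta)^{-\alpha}\,d\Pi(\theta).
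\end{equation}
The mean of $e^{\alpha\lambda|x|}$ under the Laplace density is $1/(1-\alpha)\le2$, and $\pi_p(s)\le(A_2p^{-A_4})^s$ by Assumption~\ref{A4}. Lemma~\ref{Lem2} therefore gives
\[
\int p^{\alpha s_\beta}\,w(\theta)^{-\alpha}\,d\Pi(\theta)\le p^{\alpha c}\,\sum_{s\ge0}\bigl(2A_2\,p^{\alpha(c+1)-A_4}\bigr)^s\int_{\mathcal H}h(\Gamma)^{-\alpha}\pi(\Gamma)\,d\Gamma.
\]
The series is at most $2$ for $n$ large enough. The last integral is a finite constant: by \eqref{IW}, its integrand is proportional to the inverse-Wishart density with scale $(1-\alpha)\Sigma$ and $(1-\alpha)d>r-1$ degrees of freedom.

It remains to apply Lemma~\ref{Lem2} at $\theta_0$. Assumptions~\ref{A2} and~\ref{A3} give $s_0\ge1$, $\lambda\|\beta_0\|_1\lesssim s_0\log(p)$ and $h(\Gamma_0)\gtrsim1$, whence $-\log w(\theta_0)\lesssim s_0\log(p)$. Thus \eqref{reduction} is at most $p^{C_0s_0}$ for a constant $C_0$.
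\end{proof}

\begin{proof}[Proof of Theorems~\ref{Th1} and~\ref{Th2}]
Consider the set
\[
\mathcal G_n=\bigl\{\theta:\ s_\beta\le C_1s_0,\ R_n(p_\theta,p_0)\le C_1\epsilon_n^2\bigr\}.
\]
Outside $\mathcal G_n$, the integrand in \eqref{moment} exceeds $p^{\alpha C_1s_0}=p^{(C_0+1)s_0}$. Markov's inequality yields
\begin{equation}\label{good}
\E_0\,\Pi(\mathcal G_n^c\mid\Yn)\le p^{-s_0},
\end{equation}
which contains both theorems.
\end{proof}

\subsection{Proof of Theorem~\ref{Th3}}\label{proof3}

The remaining steps are deterministic. The next lemma is proved in Appendix~\ref{app3}.

\begin{lemma}\label{Lem3}
Under Assumptions~\ref{A3} and~\ref{A6}--\ref{A8}, there is a constant $\kappa>0$ such that $R_n(p_\theta,p_0)\le\kappa$ implies
\[
d_n^2(\Gamma,\Gamma_0)+\|\Gamma-\Gamma_0\|_F^2+\mathcal P_n^2(\beta,\beta_0)\lesssim R_n(p_\theta,p_0).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Th3}]
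By Assumption~\ref{A2}, $C_1\epsilon_n^2\le\kappa$ for $n$ large enough. Lemma~\ref{Lem3} then shows that the three losses are at most $C_2\epsilon_n$ on $\mathcal G_n$, for a constant $C_2$. We conclude by \eqref{good}.
\end{proof}

\subsection{Proof of Theorem~\ref{Th4}}\label{proof4}

This last deduction is the same as in \citet{naveau2024}.

\begin{proof}[Proof of Theorem~\ref{Th4}]
Let $\theta\in\mathcal G_n$. We have just seen that $\mathcal P_n^2(\beta,\beta_0)\le C_2^2\epsilon_n^2$, and $C_2^2\epsilon_n^2\le\delta_0$ for $n$ large enough. Assumption~\ref{A9} gives $\|X(\beta-\beta_0)\|_2\le\sqrt L\,C_2^\eta u_n$. Moreover, $\beta-\beta_0$ has at most $s=(C_1+1)s_0$ non-zero coordinates, so that
\[
\|X\|_*\,\phi_2(s)\,\|\beta-\beta_0\|_2\le\|X(\beta-\beta_0)\|_2,\qquad
\|X\|_*\,\phi_1(s)\,\|\beta-\beta_0\|_1\le\sqrt s\,\|X(\beta-\beta_0)\|_2.
\]
With $C_3=\sqrt{L(C_1+1)}\,C_2^\eta$, the three events of the theorem are thus contained in $\mathcal G_n^c$, and \eqref{good} applies.
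\end{proof}

\appendix

\section{Proofs of technical lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{Lem1}}\label{app1}

For $y\in\R^N$, set
\[
Q_\theta(y)=\|\Delta_\Gamma^{-1/2}(y-F_\beta)\|_2^2,\qquad G_\theta(y)=\exp\Bigl(1+\sqrt{Q_\theta(y)/N}\Bigr).
\]
If $\theta'\in U(\theta)$, then $\sigma^2I_N\preceq\Delta_\Gamma\preceq\Delta_{\Gamma'}\preceq(1+1/N)\Delta_\Gamma$. Hence $|\Delta_{\Gamma'}|\le e|\Delta_\Gamma|$ and
\[
\sqrt{Q_{\theta'}(y)}\le\|\Delta_\Gamma^{-1/2}(y-F_{\beta'})\|_2\le\sqrt{Q_\theta(y)}+1/\sqrt N.
\]
It follows that
\[
\log\frac{p_\theta}{p_{\theta'}}=\frac12\log\frac{|\Delta_{\Gamma'}|}{|\Delta_\Gamma|}+\frac{Q_{\theta'}-Q_\theta}2\le\frac12+\sqrt{\frac{Q_\theta}N}+\frac1{2N}\le\log G_\theta.
\]
Integrating $p_\theta\le G_\theta\,p_{\theta'}$ over $\theta'\in U(\theta)$ with respect to $\Pi$, we obtain, for every $\theta$ and everywhere on $\R^N$,
\begin{equation}\label{evidence}
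w(\theta)\,p_\theta\le G_\theta\,\bar p.
\end{equation}

The factor $G_\theta$ has bounded moments under $p_\theta$. Indeed, let $k=2/\alpha$. Since $k\sqrt x\le k^2+x/4$, and since $Q_\theta$ is chi-squared with $N$ degrees of freedom under $p_\theta$,
\begin{equation}\label{chi}
\int p_\theta\,G_\theta^k\le e^{k+k^2}\Bigl(1-\frac1{2N}\Bigr)^{-N/2}\le\sqrt2\,e^{k+k^2}=:M_\alpha.
\end{equation}

Now apply \eqref{evidence} at both $\theta_0$ and $\theta$. As $w\le1$ and $G_{\theta_0},G_\theta\ge1$,
\begin{equation}\label{twice}
\frac{p_0\,p_\theta}{\bar p}=p_0^\alpha\,p_\theta^{1-\alpha}\Bigl(\frac{p_0}{\bar p}\Bigr)^{1-\alpha}\Bigl(\frac{p_\theta}{\bar p}\Bigr)^\alpha\le\frac{p_0^\alpha\,p_\theta^{1-\alpha}\,G_{\theta_0}G_\theta}{w(\theta_0)\,w(\theta)^\alpha}.
\end{equation}
Because $k\alpha/2=1$ and $k(1-3\alpha/2)=2/\alpha-3\ge1$, the last numerator is at most
\[
\bigl(\sqrt{p_0\,p_\theta}\bigr)^\alpha\,\bigl(p_0\,G_{\theta_0}^k\bigr)^{\alpha/2}\,\bigl(p_\theta\,G_\theta^k\bigr)^{1-3\alpha/2}.
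\]
The three exponents are positive and add up to one. By H\"older's inequality and \eqref{chi}, the integral of this product is at most $M_\alpha e^{-\alpha nR_n(p_\theta,p_0)}$. Integrating \eqref{twice} over $\R^N$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{Lem2}}\label{app2}

By independence, $w(\theta)$ is the product of the prior probabilities of the two conditions that define $U(\theta)$.

Consider first the condition on $\beta'$. Assumptions~\ref{A1} and~\ref{A5} give
\[
\|F_{\beta'}-F_\beta\|_2\le K'\|X(\beta'-\beta)\|_2\le K'\|X\|_*\|\beta'-\beta\|_1\le L_1q\,p^{L_2+1}\lambda\|\beta'-\beta\|_\infty.
\]
Let $b=L_2+2$. If $\|\beta'-\beta\|_\infty\le p^{-b}/\lambda$, the right side is at most $L_1q/p$. This is less than $\sigma/\sqrt N$ for $n$ large enough, since $N\le\Mobs\,p$. It therefore suffices that $\beta'$ has support $S_\beta$ and that $|\beta'_\ell-\beta_\ell|\le p^{-b}/\lambda$ for each $\ell\in S_\beta$.

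For $n$ large enough, Assumption~\ref{A4} gives $\pi_p(s)\le2^{-s}\pi_p(0)$, hence $\pi_p(0)\ge1/2$ and $\pi_p(s)\ge\frac12(A_1p^{-A_3})^s$. There are at most $(qp)^s$ supports of size $s$. The Laplace mass of the interval $[\beta_\ell-p^{-b}/\lambda,\beta_\ell+p^{-b}/\lambda]$ is at least $p^{-b}e^{-1-\lambda|\beta_\ell|}$. So the first condition has probability at least
\begin{equation}\label{massbeta}
\frac12\Bigl(\frac{A_1}{e\,q\,p^{A_3+1+b}}\Bigr)^{s_\beta}e^{-\lambda\|\beta\|_1}.
\end{equation}

Consider next the set $\{\Gamma':\Gamma\preceq\Gamma'\preceq(1+1/N)\Gamma\}$. It is the image of $\{W:0\preceq W\preceq I_r\}$, a fixed set of positive volume in the space of symmetric matrices, under the map $W\mapsto\Gamma+\Gamma^{1/2}W\Gamma^{1/2}/N$. If $\gamma_1,\dots,\gamma_r$ are the eigenvalues of $\Gamma$, the Jacobian of this map is
\[
\prod_{1\le j\le l\le r}\frac{\sqrt{\gamma_j\gamma_l}}N=N^{-r(r+1)/2}\,|\Gamma|^{(r+1)/2}.
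\]
On the image, $|\Gamma'|\le2^r|\Gamma|$ and $\Tr(\Sigma\Gamma'^{-1})\le\Tr(\Sigma\Gamma^{-1})$, so that $\pi(\Gamma')\ge2^{-r(d+r+1)/2}\pi(\Gamma)$. By \eqref{IW}, the probability of the second condition is thus at least a constant multiple of
\begin{equation}\label{massgamma}
N^{-r(r+1)/2}\,h(\Gamma).
\end{equation}
Since $N\le\Mobs\,p$ and $p\to\infty$, multiplying \eqref{massbeta} and \eqref{massgamma} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{Lem3}}\label{app3}

We drop the arguments of $R_n$, $d_n$ and $\mathcal P_n$. Put
\[
T=\Delta_\Gamma+\Delta_{\Gamma_0},\qquad\tau=\|T\|_{sp},\qquad D=T^{-1/2}(\Delta_\Gamma-\Delta_{\Gamma_0})T^{-1/2}.
\]
The formula for the affinity of two Gaussian densities reads
\[
4nR_n=\|T^{-1/2}(F_\beta-F_{\beta_0})\|_2^2-\log\frac{|2\Delta_\Gamma|\,|2\Delta_{\Gamma_0}|}{|T|^2}.
\]
The matrices $I_N+D=2T^{-1/2}\Delta_\Gamma T^{-1/2}$ and $I_N-D=2T^{-1/2}\Delta_{\Gamma_0}T^{-1/2}$ are positive definite. So the eigenvalues of $D$ lie in $(-1,1)$, the ratio of determinants equals $|I_N-D^2|$, and
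\[
-\log|I_N-D^2|\ge\|D\|_F^2\ge\tau^{-2}\|\Delta_\Gamma-\Delta_{\Gamma_0}\|_F^2=\tau^{-2}nd_n^2.
\]
Consequently, for every $\theta$,
\begin{equation}\label{renyi}
4R_n\ge\frac{\mathcal P_n^2}\tau+\frac{d_n^2}{\tau^2}.
\end{equation}

It remains to bound $\tau$. When $m_i\ge r$, Assumption~\ref{A7} gives $\|Z_iA\|_F\ge\underline{\rho_Z}\|A\|_F$ for every matrix $A$ with $r$ rows, and hence $\|Z_i(\Gamma-\Gamma_0)Z_i^\top\|_F\ge\underline{\rho_Z}^2\|\Gamma-\Gamma_0\|_F$. Summing the squares over these $i$ and using Assumption~\ref{A6}, we recover a comparison also made by \citet{naveau2024}:
\begin{equation}\label{frob}
\|\Gamma-\Gamma_0\|_F\lesssim d_n.
\end{equation}
With Assumptions~\ref{A3} and~\ref{A8}, this gives a constant $\tau_0>0$ such that
\[
\tau\le2\sigma^2+\overline{\rho_Z}^2\bigl(2\|\Gamma_0\|_{sp}+\|\Gamma-\Gamma_0\|_F\bigr)\le\tau_0(1+d_n)\le\tau_0+2\tau_0\,\tau\sqrt{R_n},
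\]
where the last step uses \eqref{renyi}. If $R_n\le\kappa:=(4\tau_0)^{-2}$, it follows that $\tau\le2\tau_0$. The lemma is then a consequence of \eqref{renyi} and \eqref{frob}. \qed

\end{document}
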